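# Inverse Bounds on Information Combining With Quantum Side Information Over Arbitrary Finite Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combining two independent random variables by a group operation can only raise their conditional entropy. We describe, up to a logarithmic factor, the sources for which the increase is small when the side information is quantum.

Let $X$ take values in a finite group, not necessarily abelian, and let $B$ be finite-dimensional quantum side information. Let $k=H(X_1X_2^{-1}|B_1B_2)-H(X|B)$ be the entropy gain of two independent copies. We prove that the source is within Ruzsa distance $O(k\log(2+k))$ of the uniform distribution on a set of small doubling, with no side information at all. The constant depends neither on the group nor on the dimension of $B$. The structure theorem of Breuillard, Green and Tao and Raghavan's almost polynomial Freiman–Ruzsa theorem therefore extend to quantum side information over finite groups. If $k$ is below an absolute threshold, the set can be taken to be a subgroup and the distance is $O(k)$, which is the optimal order.

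As an application, we show that classical-quantum channels over any finite group polarize to quotients by normal subgroups, at a speed polynomial in the blocklength.

## I. Introduction

Bounds on information combining control the entropy of a sum of independent random variables that come with side information. For bits with classical side information the optimal lower bound is Mrs. Gerber's Lemma [1].

Hirche and Reeb [2] initiated the study of this problem with quantum side information. For two copies of a uniform bit they bounded the entropy gain from below by a constant times $\delta/\log(e/\delta)$, where $\delta$ is the distance of the conditional entropy from $\{0,\log2\}$. Read backwards, this is an *inverse* bound: a bit with small gain is almost known or almost unknown. Among their open questions are larger alphabets and, more broadly, a better understanding of quantum conditioning, which is not an average over unconditioned situations.

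In this work we show that, for inverse bounds over finite groups, quantum conditioning can be removed altogether. Every source with gain $k$ is within Ruzsa distance $O(k\log(2+k))$ of the uniform distribution on an ordinary set. The distance is never below $k/2$, so the bound is optimal up to the logarithm. For small $k$ the set is a subgroup and the logarithm disappears. We then use this to prove polarization over nonabelian groups.

All implied constants in these two statements are absolute, and we do not optimize them. In particular, we do not settle the sharp binary inequalities conjectured in [2].

### A. Inverse sumset theory

Over large groups there are many sources with small gain besides the known and the unknown one. Examples are uniform distributions on subgroups, on intervals and on balls in nilpotent groups. Their classification is the entropic form of Freiman's problem [3]–[5]. Without side information there are linear bounds for abelian groups of bounded exponent [6], almost linear bounds for all abelian groups [7], and a qualitative classification of sets of small doubling in all groups [8]. Classical side information can be included by averaging, see e.g. [9, Corollary 5.5].

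With quantum side information, Nasser and Renes [10] proved polarization to subgroups for a fixed abelian group, using estimates that depend on its size. Related sumset questions for the convolution of quantum states are studied in [11], [12]. Our results require neither commutativity nor a bound on the size or exponent of the group.

## II. Preliminaries

Throughout, $G$ is a finite group with identity $e$, Hilbert spaces are finite-dimensional, and logarithms are natural. The letters $C,c$ and the notation $O(\cdot)$ refer to positive absolute constants. We write $U_S$ for a uniform random variable on a set $S$.

A *source* is a classical-quantum state $\rho^{XB}$ with $X\in G$. We denote it by $X$. Different sources in one expression are independent, and $H[\,\cdot\,]$ is entropy conditioned on all their side information. The *Ruzsa distance* and the *gain* are
$$d(X;Y)=H[XY^{-1}]-\tfrac12H[X]-\tfrac12H[Y],\qquad k(X)=d(X;X).$$

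For a subgroup $N$ put
$$\alpha_N(X)=H(XN|B),\qquad \beta_N(X)=\log|N|-H(X|XN,B).$$
Both are nonnegative, and the chain rule gives
$$\beta_N=H[XU_N]-H[X],\qquad \alpha_N-\beta_N=H[X]-\log|N|,\qquad 2d(X;U_N)=\alpha_N+\beta_N. \tag{1}$$
So $d(X;U_N)$ is small exactly when $B$ nearly determines the coset $XN$ and says little else about $X$.

Besides strong subadditivity and Pinsker's inequality, we use two standard facts.

- A classical variable $Y$ can be guessed from $B$ with probability at least $e^{-H(Y|B)}\ge1-H(Y|B)$ [13].
- For any two states, $\operatorname{tr}\sqrt\rho\sqrt{\rho'}\ge1-\frac12\|\rho-\rho'\|_1$ [14].

## III. Inverse bounds in the classical setting

We recall the two results that we will transfer. They are used only in Corollary 13, and we refer to the cited papers for the definitions of the progressions.

**Theorem 1 (Breuillard, Green and Tao [8]).** *If $|SS^{-1}|\le K|S|$, then $S$ is covered by $O_K(1)$ left translates of a coset nilprogression $P$ of rank and step $O_K(1)$, in $O_K(1)$-normal form, with $|P|=O_K(|S|)$.*

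**Theorem 2 (Raghavan [7]).** *Let $G$ be abelian, $|S+S|\le K|S|$ and $\epsilon>0$. Put $D=C_\epsilon(\log 2K)^{1+\epsilon}$. Then $S$ is covered by at most $e^D$ translates of a convex coset progression $P$ of dimension at most $D$ and size at most $e^D|S|$.*

These progressions have small doubling themselves: $|PP^{-1}|/|P|$ is $O_K(1)$ in the first case and $e^{O(D)}$ in the second.

### A. Proof techniques for the classical bounds

To pass from a classical source to a set, one first fixes a typical value of the side information. One then collects the points $x$ for which $xY^{-1}$ is close in relative entropy to $XY^{-1}$. For abelian groups this is done in [5, Proposition 1.2], and the case of small gain is [5, Theorem 1.3]. These are the closest classical counterparts of our Theorems 8 and 11.

Quantum side information has no value that could be fixed, and the marginal of $X$ is typically uniform. Conditionally independent copies, which are used in [4], [6], are also unavailable. Indeed, entropy inequalities derived from such copies can fail under quantum conditioning [15], [16]. Recovery maps [17], the tool of [2], give a fidelity of only $e^{-O(k)}$. For large $k$ this may describe an atypical part of the state.

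Our proof also starts from an exponentially small overlap. The main step is to amplify it to a constant in $O(\log(2+k))$ rounds.

## IV. Information combining with quantum side information

It is convenient to work with channels. A *covariant channel* is a map $W:g\mapsto\rho_g=\pi_g\rho\pi_g^*$, where $\pi$ is a unitary representation of $G$ and $\rho$ is a state. For a $G$-valued random variable $Z$ let
$$\chi_W(Z)=H(\mathbb E\rho_Z)-H(\rho)$$
be the Holevo information. When several channels receive the same input, their outputs are in a product state given that input. With $\Gamma$ uniform on $G$, define
$$H(W)=H(\Gamma|W(\Gamma)),\qquad I(W'|W)=I(\Gamma:W'(\Gamma)\,|\,W(\Gamma)),$$
$$d(W;W')=\tfrac12 I(W'|W)+\tfrac12 I(W|W'),\qquad k(W)=I(W|W).$$
Thus $k(W)$ is the information that a second output adds to the first.

**Lemma 3.** *For covariant channels the following hold.*

1. *$I(W'|W)-I(W|W')=H(W)-H(W')$, and $d$ satisfies the triangle inequality. In particular $|H(W)-H(W')|$ and $k(W')$ are at most $2d(W;W')$.*
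2. *For every $Z$ we have $I(Z:W'(Z)|W(Z))\le I(W'|W)$. Hence $\chi_{W'}(Z)\le\chi_W(Z)+2d(W;W')$.*
3. *The channel $W^{\otimes m}:g\mapsto\rho_g^{\otimes m}$ has $k(W^{\otimes m})\le mk(W)$ and $H(W)\le H(W^{\otimes m})+mk(W)$.*
4. *For a source $X$, let $W_X(g)$ be the state of $(gX^{-1},B)$. This channel is covariant, and*
$$H(W_X)=H[X],\qquad \chi_{W_X}(Z)=H[ZX^{-1}]-H[X],\qquad d(W_X;W_Y)=d(X;Y).$$

*Proof.* We have $I(Z:W'(Z)|W(Z))=H(W'(Z)|W(Z))-H(\rho')$. By strong subadditivity this can only decrease when further outputs are added to the conditioning. Together with the chain rule this gives $I(W''|W)\le I(W''|W')+I(W'|W)$, and parts 1 and 3 follow.

For part 2, use the uniform input $\Gamma Z$ and condition additionally on $\Gamma$. By covariance the result is the conditional entropy for the input $Z$.

In part 4 the representation is left multiplication on the classical register, and the first two identities follow from the definitions. The variable $\Gamma X^{-1}$ is uniform and independent of the sources, and $(\Gamma X^{-1})^{-1}\Gamma Y^{-1}=XY^{-1}$. Hence $I(W_Y|W_X)=H[XY^{-1}]-H[Y]$, which gives the third. ∎

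## V. Bounds on the fluctuations of the information density

We first show that if a second copy adds little information, then the information in one copy is concentrated.

Consider a finite ensemble $\{w_z,\rho_z\}$ with $w_z>0$, and let $\rho$ be one of its states. Put
$$\tau=\sum_z w_z\rho_z,\qquad \tau_2=\sum_z w_z\rho_z\otimes\rho_z,\qquad \gamma=D(\rho\otimes\rho\|\tau_2)-D(\rho\|\tau).$$
Let $\rho=\sum_jp_j|u_j\rangle\langle u_j|$ and $\tau=\sum_is_i|v_i\rangle\langle v_i|$. Following Nussbaum and Szkoła [18], let the random pair $(p,s)$ equal $(p_j,s_i)$ with probability $p_j|\langle v_i|u_j\rangle|^2$. The *information density* $L=\log(p/s)$ has mean $D(\rho\|\tau)$.

Write $\ell(y)=1/(1+e^{-y})$. For $t>0$ and an operator $T$, define
$$q_t(T)=\|(1-T)\sqrt\rho\|_2^2+t^{-1}\|\sqrt\tau\,T\|_2^2 .$$
This functional underlies Kosaki's variational formula for relative entropy [19]. Stability estimates based on the same resolvents appear in [20].

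Introduce the means $m=\operatorname{tr}\rho T$ and $m_z=\operatorname{tr}\rho_zT$, and the deviations $u=\|(T-m)\sqrt\rho\|_2$ and $v_z=\|\sqrt{\rho_z}(T-m_z)\|_2$. Then
$$q_t(T)=|1-m|^2+t^{-1}\sum_zw_z|m_z|^2+V_t(T),\qquad V_t(T)=u^2+t^{-1}\sum_zw_zv_z^2. \tag{2}$$

**Lemma 4.**

1. *The minimum of $q_t$ is $1-\mathbb E\,\ell(L+\log t)$.*
2. *There are minimizers $T_t$ with $\int_0^\infty V_t(T_t)\,dt/t\le2\gamma$.*
3. *We have $\mathbb E|L-\mathbb EL|=O(\gamma+\sqrt\gamma)$. Moreover $|\mathbb E\,\ell(L+y)-\ell(\mathbb EL+y)|=O(\gamma)$ for all real $y$.*

*Proof.* With $T_{ij}=\langle v_i|T|u_j\rangle$ we have
$$q_t(T)=\sum_{i,j}\Big(p_j|\langle v_i|u_j\rangle-T_{ij}|^2+t^{-1}s_i|T_{ij}|^2\Big).$$
This is minimized by $T_{ij}=\langle v_i|u_j\rangle\,tp_j/(tp_j+s_i)$, where $0/0=0$. Call this operator $T_t$. Substituting it gives part 1.

Let $f(t)$ be the minimum, and let $f_2(t)$ be the corresponding minimum for $(\rho\otimes\rho,\tau_2)$. Since $\int(\ell(L+y)-\ell(y))\,dy=L$, we have
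$$\gamma=\int_0^\infty(f(t)-f_2(t))\,\frac{dt}t .$$
In the two-copy problem use the operator $\frac12(T_t\otimes1+1\otimes T_t)$. It has the same means as $T_t$ and half the variances. By (2), $f_2(t)\le f(t)-\frac12V_t(T_t)$, which proves part 2.

For $T_t$, the quantity $u^2$ is the variance of $\ell(L+\log t)$. With $L'$ an independent copy of $L$, part 2 therefore yields
$$\mathbb E\int\big(\ell(L+y)-\ell(L'+y)\big)^2dy\le4\gamma .$$
The integral equals $x\coth(x/2)-2$ with $x=L-L'$. Up to absolute factors, this agrees with $\min(x^2,|x|)$ and with the convex function $\varphi(x)=\sqrt{1+x^2}-1$. Jensen's inequality gives $\mathbb E\varphi(L-\mathbb EL)=O(\gamma)$, which implies the first claim of part 3. The second follows because the first-order Taylor remainder of $\ell$ is $O(\min(x^2,|x|))$. ∎

For a covariant channel with input $Z$, the average of $\gamma$ over the choice $\rho=\rho_Z$ is $I(Z:W(Z)|W(Z))$. By Lemma 3 this is at most $k(W)$. For uniform input, $\gamma=k(W)$ and $\tau$ is the invariant state
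$$\sigma=\mathbb E\rho_\Gamma .$$

Call $W$ *$w$-flat of rank $r$* if $\rho$ has rank $r$ and its nonzero eigenvalues lie in $[e^{-w}/r,e^w/r]$. Concentration lets us pass to a flat channel.

**Lemma 5.** *Let $k=k(W)$ and $w>0$. There is a $w$-flat covariant channel $W'$ with*
$$d(W;W')\le k+O\Big(\sqrt{(k+\sqrt k)/w}\Big).$$

*Proof.* Take $(p,s)$ for the uniform input. For $\theta\in[0,1]$ put
$$J=\lfloor\theta-w^{-1}\log p\rfloor,\qquad J'=\lfloor\theta-w^{-1}(\log s+\mathbb EL)\rfloor .$$
The average of $|J-J'|$ over $\theta$ is $|L-\mathbb EL|/w$. So we can fix $\theta$ with $x:=\mathbb E|J-J'|=O((k+\sqrt k)/w)$.

Grouping the eigenvalues of $\rho$ by the value $j$ of $J$ writes $W$ as a mixture of $w$-flat covariant channels $W_j$. Let $B$ be the output of $W_J$ on the input $\Gamma$, and let $B'$ be a further output of $W$. Then
$$\mathbb E\,I(W|W_J)=I(\Gamma:B'|BJ)\le k,\qquad H(W)-\mathbb E\,H(W_J)=I(\Gamma:J|B)\le H(J|B).$$

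Measure the eigenvalue of $\sigma$ on $B$. Since $\sigma$ commutes with $\pi$, the outcome and $J$ have the joint law of $(s,J)$. Thus $H(J|B)\le H(J-J')$. For every $\lambda>0$,
$$H(J-J')\le\lambda x+\log\sum_{n\in\mathbb Z}e^{-\lambda|n|}\le\lambda x+2/\lambda,$$
so $H(J|B)\le3\sqrt x$. By Lemma 3, $\mathbb E\,d(W;W_J)\le k+\frac32\sqrt x$, and some $W_j$ has the required property. ∎

Concentration also turns a statement that holds with constant probability into an entropy bound.

**Lemma 6.** *Let $W$ be $1$-flat of rank $r$ and let $M\ge1$. Suppose that a projection $Q$ of rank at most $Mr$ satisfies $\|Q\sqrt{\rho_g}\|_2\ge1/12$ for all $g\in S$. Then every $S$-valued $Z$ has*
$$\chi_W(Z)\le\log M+O(1+k(W)).$$

*Proof.* Let $\tau=\mathbb E\rho_Z$. For $z$ in the support of $Z$, let $L_z$ be the information density of $(\rho_z,\tau)$. Let $y_z$ be the least $y$ with $\Pr(L_z\le y)\ge24^{-2}$. Then
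$$\mathbb EL_z\le y_z+24^2\,\mathbb E|L_z-\mathbb EL_z|.$$
Averaging over $z$ and using Lemma 4 gives $\chi_W(Z)\le\mathbb Ey_Z+O(1+k(W))$.

Fix $y$ and let $P$ be the spectral projection of $\tau$ for $[e^{1-y}/r,\infty)$. By flatness, $\Pr(L_z\le y)\ge\operatorname{tr}P\rho_z$. So $y_z>y$ implies $\|P\sqrt{\rho_z}\|_2<1/24$, and hence $\|QP^\perp\sqrt{\rho_z}\|_2\ge1/24$. On the other hand,
$$\mathbb E\|QP^\perp\sqrt{\rho_Z}\|_2^2=\operatorname{tr}QP^\perp\tau P^\perp\le Me^{1-y}.$$
Therefore $\Pr(y_Z>y)\le24^2Me^{1-y}$, and $\mathbb Ey_Z\le\log M+O(1)$. ∎

Finally we construct a test which checks that two outputs have nearly the same input. For a state $\xi$ write
$$\mu_\xi(g)=\operatorname{tr}(\xi\,\pi_g\xi\pi_g^*)\ge0 .$$

**Lemma 7.** *Let $W$ be $w$-flat of rank $r$ and let $k=k(W)$. Put $R=e^{H(\sigma)}$, so that $e^{H(W)}\le|G|r/R$. Let $0<\eta\le1/100$ and $\log K\ge C(w+k+\sqrt k)/\eta$.*

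*There are a projection $F$ commuting with $\pi$, and an operator $0\le\Pi\le1$ on two outputs commuting with $\pi\otimes\pi$ and with the swap, such that the following hold with $\rho_0=F\rho F/\operatorname{tr}F\rho$:*
$$\operatorname{tr}F\rho\ge1-\eta,\qquad F\sigma F\le K/R,\qquad \operatorname{tr}_2\Pi\le K^2r,\qquad \operatorname{tr}\Pi(\rho_0\otimes\rho_0)\ge1-3\sqrt\eta . \tag{3}$$
*Moreover, all states $\xi,\xi'$ satisfy*
$$\big(\operatorname{tr}\Pi(\xi\otimes\xi')\big)^2\le KRr\;\mathbb E\,\mu_\xi(\Gamma)\mu_{\xi'}(\Gamma). \tag{4}$$

*Proof.* Let $\omega=\mathbb E\,\rho_\Gamma\otimes\rho_\Gamma$. Its entropy $H(\sigma)+H(\rho)+k$ is within $w+k$ of $\log(Rr)$. Let $F$ be the spectral projection of $\sigma$ for $[0,K/R]$, and let $\Pi_0$ be that of $\omega$ for $[1/(KRr),\infty)$.

By Lemma 4 and flatness, $\mathbb E|\log(Rs)|=O(w+k+\sqrt k)$. The same argument for $W^{\otimes2}$ bounds $\mathbb E|\log(Rrs)|$, where $s$ is now the eigenvalue of $\omega$. For large enough $C$, Markov's inequality gives
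$$\operatorname{tr}F\rho\ge1-\eta,\qquad \operatorname{tr}\Pi_0(\rho\otimes\rho)\ge1-\eta.$$

Put $\Pi=(F\otimes F)\Pi_0(F\otimes F)$. From $\Pi_0\le KRr\,\omega$ we get $\operatorname{tr}\Pi\le KRr$ and $\operatorname{tr}_2\Pi\le KRr\,F\sigma F\le K^2r$. If $\psi$ purifies $\rho$, then
$$\|\Pi_0(F\psi\otimes F\psi)\|\ge\sqrt{1-\eta}-\sqrt{2\eta},$$
which gives the last claim in (3).

For (4), invariance of $\Pi$ lets us replace $\xi\otimes\xi'$ by its average $\omega'$ under $\pi\otimes\pi$. Then $(\operatorname{tr}\Pi\omega')^2\le\operatorname{tr}\Pi\cdot\operatorname{tr}\omega'^2$, and $\operatorname{tr}\omega'^2=\mathbb E\,\mu_\xi(\Gamma)\mu_{\xi'}(\Gamma)$. ∎

## VI. Replacing quantum side information by a set

We now prove the main technical result.

**Theorem 8.** *Let $W$ be a covariant channel over a finite group and let $k=k(W)$. There is a nonempty set $S\subseteq G$ with $\log|S|\ge H(W)-C(1+k)$ such that every $S$-valued $Z$ satisfies*
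$$\chi_W(Z)\le C(1+k)\log(2+k).$$

Inequality (4) provides a large set of inputs whose outputs have a small overlap with a common subspace. We apply it to a state obtained by repeatedly filtering $\rho$ with the test $\Pi$. A filtered state can overlap such a subspace only if *both* states from which it was made overlap a slightly larger one. Going back through one round of filtering therefore takes a square root of the overlap.

### A. The filtered states

By Lemma 5 with $w=1$ and Lemma 3, it suffices to treat a $1$-flat channel, say of rank $r$. Apply Lemma 7 with $\eta=1/100$ and $\log K=C_1(1+k)$. Let $n\ge2$ be the least integer with
$$2^{(n-1)/2}\ge2n\log K, \tag{5}$$
and put $b=3\cdot2^n$. Then $n=O(\log\log K)$ and $b=(\log K)^{O(1)}$. We choose the absolute constant $C_1$ so large that $K\ge1000b$.

Purify $\rho$ by a unit vector $\psi\in\mathcal H\otimes\mathbb C^r$, where $\mathcal H$ is the output space. All operators act on the $\mathcal H$ factors. Put $\psi_0=\psi_1=F\psi/\|F\psi\|$ and, for $1\le j<n$,
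$$A_j=\operatorname{tr}_2[\Pi(1\otimes\xi_j)],\qquad \psi_{j+1}=\frac{A_j\psi_{j-1}}{\|A_j\psi_{j-1}\|},$$
where $\xi_j$ is the marginal of $\psi_j$ on $\mathcal H$. This is a variant of the power method for product approximations [21]. Note that $0\le A_j\le1$.

We claim that for all $1\le j\le n$,
$$\operatorname{tr}\Pi(\xi_{j-1}\otimes\xi_j)\ge\tfrac12,\qquad \|\xi_j\|_\infty\le b/r,\qquad \|\sigma_j\|_\infty\le K^{3j}/R, \tag{6}$$
where $\sigma_j=\mathbb E\,\pi_\Gamma\xi_j\pi_\Gamma^*$. For $j=1$ these follow from (3), and in fact $\|\xi_0\|_\infty=\|\xi_1\|_\infty\le3/r$.

For the induction step, write $\langle\cdot\rangle$ for the expectation in $\psi_{j-1}$. Swap symmetry and log-convexity of moments give
$$\operatorname{tr}\Pi(\xi_j\otimes\xi_{j+1})=\langle A_j^3\rangle/\langle A_j^2\rangle\ge\langle A_j\rangle\ge\tfrac12 .$$
Also $\|A_j\psi_{j-1}\|\ge\langle A_j\rangle\ge\frac12$, so $\xi_{j+1}\le4\|\xi_{j-1}\|_\infty A_j$. This yields $\|\xi_j\|_\infty\le3\cdot2^j/r$ for all $j$. Averaging the same inequality over $G$ gives
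$$\sigma_{j+1}\le\frac{4b}r\operatorname{tr}_2[\Pi(1\otimes\sigma_j)]\le4bK^2\|\sigma_j\|_\infty\le K^3\|\sigma_j\|_\infty .$$
This proves (6).

### B. Amplification of the overlap

We say that a vector $\phi$ has an *$(s,M,a)$-cluster* if there are a set $S$ with $|S|\ge s>0$ and a projection $Q$ of rank at most $Mr$ such that
$$\|Q\pi_g\phi\|\ge a\quad\text{for all }g\in S.$$

**Lemma 9.** *Let $1\le j<n$ and $a>0$. If $\psi_{j+1}$ has an $(s,M,a)$-cluster, then $\psi_{j-1}$ or $\psi_j$ has an $(s/4,\;K^4M/a^4,\;\sqrt a/2)$-cluster.*

*Proof.* Let $S,Q$ form the given cluster and put $\delta=a/12$. By (3), the positive operator $\Pi(Q\otimes1)\Pi$ has trace at most $\operatorname{tr}(Q\operatorname{tr}_2\Pi)\le MK^2r^2$. Its spectral projection $Q'$ for $[\delta^2,\infty)$ therefore satisfies
$$\operatorname{rank}Q'\le MK^2r^2/\delta^2,\qquad \|(Q\otimes1)\Pi(1-Q')\|_\infty\le\delta .$$

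Write $x_g=\pi_g\psi_{j-1}$ and $y_g=\pi_g\psi_j$. By invariance of $\Pi$, the vector $\pi_gA_j\psi_{j-1}$ is the partial inner product of $\Pi(x_g\otimes y_g)$ with the unit vector $y_g$. Hence for $g\in S$,
$$a/2\le\|(Q\otimes1)\Pi(x_g\otimes y_g)\|\le\|Q'(x_g\otimes y_g)\|+\delta . \tag{7}$$

Put $M'=4bK^2M/\delta^4$, which is at most $K^4M/a^4$. Let $\tau$ be the average over $g\in S$ of the marginals of $x_g$, and let $P$ be its spectral projection for $[1/(M'r),\infty)$. Define $P'$ in the same way from $y_g$. Both projections have rank at most $M'r$. Decompose
$$x_g\otimes y_g=Px_g\otimes P'y_g+P^\perp x_g\otimes y_g+Px_g\otimes P'^\perp y_g .$$
The marginal of $y_g$ is at most $b/r$, so
$$\mathop{\mathbb E}_{g\in S}\|Q'(P^\perp x_g\otimes y_g)\|^2\le\frac br\operatorname{tr}Q'(P^\perp\tau P^\perp\otimes1)\le\frac{b\operatorname{rank}Q'}{M'r^2}\le\frac{\delta^2}4 .$$
The same bound holds for the third term, since the marginal of $Px_g$ is also at most $b/r$.

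By Markov's inequality, for at least half of the $g\in S$ the images of both terms under $Q'$ have norm at most $\delta$. For these $g$, (7) gives
$$\|Px_g\|\,\|P'y_g\|\ge a/2-3\delta=a/4 .$$
So one of the two factors is at least $\sqrt a/2$ on at least a quarter of $S$. ∎

### C. Proof of Theorem 8

We first find a cluster for $\psi_n$. Abbreviate $\mu_j=\mu_{\xi_j}$. By (4) and (6),
$$\mathbb E\,\mu_{n-1}(\Gamma)\mu_n(\Gamma)\ge\frac1{4KRr},\qquad \mathbb E\,\mu_{n-1}(\Gamma)\le\frac{K^{3n-3}}R,\qquad \mu_{n-1},\mu_n\le\frac br .$$
Let $S_0=\{g:\mu_n(g)\ge K^{-3n}/r\}$. Its complement contributes at most $1/(K^3Rr)\le1/(8KRr)$ to the first expectation. Therefore
$$|S_0|\ge\frac{|G|r}{8Kb^2R}\ge e^{H(W)}K^{-3}.$$

Let $Q_0$ be the support projection of $\xi_n$, which has rank at most $r$. For $g\in S_0$ we have
$$\|Q_0\pi_g\psi_n\|^2\ge(r/b)\mu_n(g)\ge K^{-4n}.$$
So $\psi_n$ has an $(e^{H(W)}K^{-3},1,K^{-2n})$-cluster.

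Now apply Lemma 9 repeatedly until the index is $0$ or $1$. This takes $m$ steps, where $(n-1)/2\le m\le n$. The overlaps obey $a_0=K^{-2n}$ and $a_{i+1}=\sqrt{a_i}/2$, so
$$a_i\ge\tfrac14a_0^{2^{-i}}.$$
By (5), $a_m\ge\frac14\exp(-1)$. The final set $S$ has size at least $e^{H(W)}K^{-3}4^{-n}$. The final projection $Q$ has rank at most $Mr$, where
$$\log M=\sum_{i<m}\Big(4\log K+4\log\frac1{a_i}\Big)\le24\,n\log K .$$

Finally, let $\tilde Q$ project onto the range of $FQ$. It has rank at most $Mr$, and $QF=QF\tilde Q$. Since $F$ commutes with $\pi$, every $g\in S$ satisfies
$$\|\tilde Q\pi_g\psi\|\ge\|Q\pi_gF\psi\|\ge\sqrt{0.99}\,a_m\ge1/12.$$
Lemma 6 now gives $\chi_W(Z)\le24n\log K+O(1+k)$ for every $S$-valued $Z$. As $\log K=O(1+k)$ and $n=O(\log(2+k))$, the theorem follows. ∎

## VII. A linear bound for small entropy gain

For small gain we obtain a subgroup and a bound proportional to $k$. We begin with a subgroup that almost fixes the state.

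**Lemma 10.** *Suppose $k(W)\le k$, where $k$ is below a suitable absolute constant. Let $N$ be a subgroup with $\|\rho_g-\rho\|_1\le1$ for all $g\in N$. Then $\chi_W(U_N)=O(k)$.*

*Proof.* Apply Lemma 4 with the input $U_N$. By covariance, $\gamma\le k$ and $\mathbb EL=\chi_W(U_N)$. Choose $t\in[1,2]$ such that $T=T_t$ has $V_t(T)\le3k$. In the notation of (2),
$$(m-m_g)\operatorname{tr}\sqrt{\rho_g}\sqrt\rho=\operatorname{tr}\sqrt{\rho_g}(T-m_g)\sqrt\rho-\operatorname{tr}\sqrt{\rho_g}(T-m)\sqrt\rho .$$
The trace on the left is at least $\frac12$, so $|m-m_g|\le2(u+v_g)$.

Since $T$ minimizes the quadratic function $q_t$,
$$q_t(m\cdot1)-q_t(T)=V_t(T)+t^{-1}\mathop{\mathbb E}_{g\in N}|m_g-m|^2\le9V_t(T).$$
On scalar operators $q_t$ is at least $1-\ell(\log t)$. Parts 1 and 3 of Lemma 4 therefore give
$$\ell(\mathbb EL+\log t)\le\ell(\log t)+O(k).$$
For small $k$ this forces $\mathbb EL=O(k)$. ∎

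**Theorem 11.** *There is an absolute $k_0>0$ with the following property. If a covariant channel over a finite group has $k(W)\le k_0$, then some subgroup $N$ satisfies*
$$\chi_W(U_N)\le Ck(W),\qquad \log|N|\ge H(W)-Ck(W).$$

*Proof.* Since $G$ has finitely many subgroups, it suffices to prove the bounds with $k(W)$ replaced by any positive $k\in[k(W),k_0]$. Call a quantity *negligible* if it is $O(k^c)$ for an absolute $c>0$.

*Finding the subgroup.* Lemma 5 with $w=k^{1/4}$ gives a flat channel $W'$, with state $\rho'$ of rank $r$, at negligible distance from $W$. We can apply Lemma 7 to $W'$ with negligible $\eta$ and $\log K$.

Put $\mu=r\mu_{\rho_0}$ and $\lambda=|G|r/R\ge e^{H(W')}$. By flatness, (3) and (4), there is a negligible $\epsilon>0$ with
$$\mu\le1+\epsilon,\qquad \sum_g\mu(g)\le(1+\epsilon)\lambda,\qquad \sum_g\mu(g)^2\ge(1-\epsilon)\lambda .$$
Hence $\sum\mu(1+\epsilon-\mu)\le4\epsilon\lambda$. Outside the set $A=\{\mu\ge1-\sqrt\epsilon\}$, the sum of $\mu$ is therefore at most $4\sqrt\epsilon\lambda$. It follows that $|A|\ge(1-O(\sqrt\epsilon))\lambda$.

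The function
$$g\mapsto\sqrt{\mu(e)-\mu(g)}=\sqrt{r/2}\,\|\rho_0-\pi_g\rho_0\pi_g^*\|_2$$
is symmetric and subadditive. So $e\in A=A^{-1}$, and $\mu\ge1-O(\sqrt\epsilon)$ on $A^3$. The bound on $\sum\mu$ then gives $|A^3|<2|A|$.

We conclude as in Freiman's theorem on very small doubling [22]. For $x,y\in A^2$, the sets $xA$ and $yA$ lie in $A^3$ and must intersect. Thus $y^{-1}x\in A^2$, and $N=A^2$ is a subgroup. It has $\log|N|\ge H(W)$ up to a negligible error.

*Bounding $\chi_W(U_N)$.* The operator $\rho_0-\pi_g\rho_0\pi_g^*$ has rank at most $2r$, so its trace norm is negligible for $g\in N$. Also $\|\rho_0-\rho'\|_1\le2\sqrt\eta$. Lemma 10 for $W'$ and Lemma 3 show that $\chi_W(U_N)$ is negligible.

This quantity equals $D(\rho_g\|\mathbb E\rho_{U_N})$ for every $g\in N$. By Pinsker's inequality, Lemma 10 applies to $W$ itself and gives $\chi_W(U_N)=O(k)$.

*Bounding $H(W)$.* The entropy
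$$H(\Gamma N|W(\Gamma))=H(W)-\log|N|+\chi_W(U_N)$$
is negligible. So some measurement finds the coset of the input with negligible error. Averaging it over $G$ makes it covariant, and then its error is the same for all inputs.

For a suitable absolute constant $m$, a strict majority vote over $m$ outputs fails with probability at most $k$. Let $E$ be the measurement operator of this vote for the outcome $N$. Then $\operatorname{tr}E\rho^{\otimes m}\ge1-k$, and covariance gives $\sum_g\operatorname{tr}E\rho_g^{\otimes m}\le|N|$.

Apply Lemma 4 to $W^{\otimes m}$ with uniform input and $t=|N|/|G|$. Here $\gamma\le mk$ and $\mathbb EL+\log t=\log|N|-H(W^{\otimes m})$. Since $q_t(E/2)\le\frac12+k$, we get
$$\ell\big(\log|N|-H(W^{\otimes m})\big)\ge\tfrac12-O(k).$$
Thus $H(W^{\otimes m})\le\log|N|+O(k)$, and Lemma 3 finishes the proof. ∎

## VIII. Inverse bounds with quantum side information

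We now combine the two regimes and return to sources.

**Theorem 12 (Removal of quantum side information).** *There are absolute constants $C,k_0>0$ such that the following holds. Let $X$ be a source over a finite group with finite-dimensional quantum side information. Put $k=k(X)$ and $\kappa=Ck\log(2+k)$. Then there is a nonempty set $S\subseteq G$ such that*

1. *$\log|S|\ge H[X]-Ck$;*
2. *$H[ZX^{-1}]\le H[X]+\kappa$ for every independent $S$-valued random variable $Z$;*
3. *$d(X;U_S)\le2\kappa$ and $|SS^{-1}|\le e^{4\kappa}|S|$.*

*If $k\le k_0$, then $S$ can be taken to be a subgroup. Conversely, every nonempty set $S$ has $d(X;U_S)\ge k/2$.*

*Proof.* Apply Theorem 8 to $W_X$ if $k>k_0$, and Theorem 11 otherwise. In the second case, concavity of the entropy gives $\chi_W(Z)\le\chi_W(U_NZ)=\chi_W(U_N)$ for $N$-valued $Z$. This proves parts 1 and 2. These give $d(X;U_S)\le\kappa+Ck/2\le2\kappa$.

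Choose $Z,Z'\in S$ as functions of a uniform element $ZZ'^{-1}$ of $SS^{-1}$. The pair $(ZX^{-1},Z'X^{-1})$, formed with a single copy of $X$, determines $ZZ'^{-1}$, hence $Z$, and hence $X$. Subadditivity gives
$$\log|SS^{-1}|+H[X]\le2H[X]+2\kappa,$$
and part 1 completes the proof of part 3. The converse is the triangle inequality. ∎

*Remark (different sources).* Suppose that $H(X_1X_2|B_1B_2)\le\frac12H(X_1|B_1)+\frac12H(X_2|B_2)+k$ for independent sources. Then $d(X_1;X_2^{-1})\le k$ and $k(X_1)\le2k$. So $X_1$ and $X_2^{-1}$ are both within $O(k\log(2+k))$ of the same $U_S$.

*Remark (channels).* For a covariant channel $W$, take $S$ from Theorem 8 or 11, and let $W_S$ be the classical channel $g\mapsto gU_S^{-1}$. Then $I(W|W_S)=\chi_W(U_S)$ and $H(W_S)=\log|S|$. By Lemma 3, the Holevo information of $W$ and the mutual information of $W_S$ differ by $O(k\log(2+k))$, for every input distribution.

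**Corollary 13 (Freiman-type theorems with quantum side information).** *Let $X$ be a source over a finite group $G$ with $k(X)\le k$.*

1. *There is a coset nilprogression $P$ whose rank and step, and the distance $d(X;U_P)$, are bounded in terms of $k$ only.*
2. *If $G$ is abelian and $\epsilon>0$, there is a convex coset progression $P$ whose dimension and the distance $d(X;U_P)$ are at most $C_\epsilon(1+k)^{1+\epsilon}$.*

*Proof.* Take $S$ from Theorem 12. Suppose that $S$ is covered by at most $M$ left translates of a set $P$ with $|PP^{-1}|\le M|S|$. Some $S'=S\cap gP$ has $|S'|\ge|S|/M$. Parts 1 and 2 of Theorem 12 give $d(X;U_{S'})\le2\kappa+\frac12\log M$. Moreover
$$d(U_{S'};U_P)\le\log|PP^{-1}|-\log|S'|\le2\log M.$$
Hence $d(X;U_P)\le2\kappa+3\log M$.

Theorem 1 now gives part 1. In the abelian case, Plünnecke's inequality gives $|S+S|\le e^{8\kappa}|S|$. Theorem 2 with $\epsilon/2$ then gives part 2. ∎

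## IX. Application to classical-quantum polar codes

### A. The polar transform over a group

Polar codes [23] were extended to classical-quantum channels in [24], and to abelian input groups in [10]. For classical channels, nonabelian operations are covered by [25]. Here we treat arbitrary finite groups with quantum outputs.

Identify a classical-quantum channel on the alphabet $G$, not necessarily covariant, with the source given by its uniform input $X$ and its output $B$. The polar transform produces
$$X^-=(X_1X_2^{-1}\,|\,B_1B_2),\qquad X^+=(X_2\,|\,X_1X_2^{-1},B_1B_2).$$
Both have uniform marginals. Their entropies are $H[X^-]=H[X]+k(X)$ and $H[X^+]=H[X]-k(X)$.

We measure the distance from a quotient channel $x\mapsto xN$ by
$$\Lambda(X)=\min_{N\trianglelefteq G}\Big(\sqrt{\alpha_N(X)}+\sqrt{\beta_N(X)}\Big)\le\sqrt{\log|G|}.$$
The subgroup in Theorem 12 need not be normal. A second polarization step detects this.

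**Lemma 14.** *There is an absolute $k_1>0$ with the following property. If $X$ has a uniform marginal and $k(X),k(X^-)\le k_1$, then $\Lambda(X)^2\le Ck(X)$.*

*Proof.* Let $N$ and $N'$ be the subgroups that Theorem 12 gives for $X$ and $X^-$. By (1), it suffices to show that $N$ is normal.

From $B_i$ we can make a guess $\hat C_i$ for the coset $X_iN$ that is wrong with probability $O(k_1)$. So the test "$X^-\hat C_2=\hat C_1$" fails with probability $O(k_1)$.

Let $h$ be uniform on $N'$ and independent of everything else. The relative entropy between the states of $(X^-,B_1B_2)$ and $(X^-h,B_1B_2)$ is $\beta_{N'}(X^-)=O(k_1)$. By Pinsker's inequality, the test also accepts $X^-h$ with probability $1-O(\sqrt{k_1})$. Hence $h\in X_2NX_2^{-1}$ with probability $1-O(\sqrt{k_1})$.

For small $k_1$, it follows that for more than half of all $g$ the subgroup $gNg^{-1}$ contains more than half of $N'$, and thus all of it. By (1), $\log|N'|\ge\log|N|-O(k_1)$, so $gNg^{-1}=N'$ for these $g$. They lie in one coset of the normalizer of $N$, which must therefore be $G$. ∎

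### B. Speed of polarization

Let $X^{(n)}$ be obtained from $X$ by $n$ polar transforms with independent uniform signs. The blocklength is $2^n$.

**Theorem 15.** *For every finite group with $|G|\ge2$ and every classical-quantum channel on $G$ with finite-dimensional output,*
$$\mathbb E\,\Lambda(X^{(n)})\le\sqrt{\log|G|}\;\exp\Big(-\frac{c\lfloor n/2\rfloor}{\log^2|G|}\Big).$$

*Proof.* We use a square-root potential, as in the classical analyses [26], [27]. Let $N$ attain the minimum in $\Lambda(X)$. Write $\alpha,\beta$ and $\alpha^\pm,\beta^\pm$ for the values of $\alpha_N,\beta_N$ at $X$ and $X^\pm$.

The chain rule in $G/N$ and strong subadditivity give $\alpha^-+\alpha^+\le2\alpha$. By (1), we then have $\beta^-+\beta^+\le2\beta$ and
$$(\alpha^--\alpha^+)-(\beta^--\beta^+)=2k(X).$$
So one of the two differences has absolute value at least $k(X)$.

If $x,y\ge0$ and $x+y\le2z$ with $z>0$, then
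$$\frac{\sqrt x+\sqrt y}2\le\sqrt z-\frac{(x-y)^2}{32z^{3/2}} .$$
It follows that
$$\frac{\Lambda(X^-)+\Lambda(X^+)}2\le\Lambda(X)-\frac{k(X)^2}{32\,\Lambda(X)^3} \tag{8}$$
when $\Lambda(X)>0$. If $\Lambda(X)=0$, then $\Lambda(X^\pm)=0$.

If $k(X),k(X^-)\le k_1$, then Lemma 14 shows that the decrease in (8) is at least $c\Lambda(X)$. Otherwise, apply (8) to $X$ or to $X^-$. The expected decrease over two steps is then at least
$$\frac{k_1^2}{64\log^{3/2}|G|}\ge\frac{c\,\Lambda(X)}{\log^2|G|}.$$
In both cases two steps multiply the expectation of $\Lambda$ by at most $1-c/\log^2|G|$. ∎

*Remark.* For $G=\mathbb Z_2$, Theorem 12 gives $k(X)\ge c\min\{H[X],\log2-H[X]\}$. This is the linear behaviour at the endpoints that was missing in [2], and whose absence limited the blocklength bound there to a subexponential one.

## X. Conclusion and open questions

We have shown that over any finite group, a source with quantum side information and entropy gain $k$ is within Ruzsa distance $O(k\log(2+k))$ of an ordinary set of small doubling. Inverse theorems for sets therefore carry over to quantum side information with at most a logarithmic loss in their input parameter. For small gain there is no such loss.

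We do not know whether the logarithm is necessary for large gain. It counts the square roots taken in Lemma 9. It is absorbed in Corollary 13, but our transfer does not preserve linear classical bounds such as those of [6].

Our construction of the set is not efficient, and Theorem 15 makes no claim about decoding complexity. Finally, the statement for channels makes sense without any symmetry. It would be interesting to know whether every ensemble of states, for which a second copy adds little information, is close to a classical channel in this sense.
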